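# Variation-resistant Q-learning Converges: A Short Proof by Normalizing the Error

Claude

*Autonomous unpublished manuscript*

**Keywords:** Reinforcement Learning, Q-learning, Variation-resistant Q-learning, Stochastic Approximation, Almost Sure Convergence.

**Abstract:** Variation-resistant Q-learning shifts the Q-learning target by a multiple of the dispersion of recent estimates. Its published convergence proof rests on a general stochastic approximation lemma and leaves the growth of the estimates uncontrolled. In this paper, we prove the full theorem in about a page, using only the Bellman equation and the convergence of martingales bounded in $L^2$. We divide the error by its own running maximum. The upper limit $L$ of this ratio is at most one by construction, and a one-step inequality gives $L\le\gamma L$, where $\gamma<1$ is the discount factor. Hence $L=0$, from which boundedness and convergence follow together.

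## 1 INTRODUCTION

Variation-resistant Q-learning (Pentaliotis, 2020; Pentaliotis and Wiering, 2021) steers the estimation bias of Q-learning through an extra term in the target. This term is proportional to the mean absolute deviation of the last few estimates of an action value. The main theorem of Pentaliotis and Wiering says that the tabular algorithm still finds the optimal action values with probability one, whatever the constant of proportionality.

Their argument, the only one we know for this theorem, invokes a lemma of Singh et al. (2000) that extends a theorem of Jaakkola et al. (1994). That lemma already contains the difficulty of proving that Q-learning converges. The argument then infers that the extra term vanishes because the step sizes do. However, an increment is a step size times a temporal-difference error, so this inference needs control of the estimates, which is not supplied.

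The first convergence proof for ordinary Q-learning (Watkins and Dayan, 1992) builds an auxiliary decision process that replays past experience. Regehr and Ayoub (2021) give a detailed elementary version. This approach uses an a priori bound on the estimates, and the extra term destroys that bound.

Another approach (Tsitsiklis, 1994; Bertsekas and Tsitsiklis, 1996; see also Light, 2024) needs no a priori bound, but has two stages. The first proves boundedness by contradiction, rescaling the noise according to the running maximum of the iterates. The second proves convergence by induction over shrinking bounds. Recent work on two-timescale algorithms (Mahadevan et al., 2026) also uses a running maximum, and also establishes boundedness first.

Szepesvári and Littman (1999) and Wainwright (2019) evaluate the noise at the optimal action-value function, so that its size does not depend on the estimates. We borrow this idea. It does not settle the present problem, because the target here depends on past estimates and need not be a contraction.

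**Contributions.** We give a direct and complete proof of the theorem of Pentaliotis and Wiering. The simplification comes from applying the contraction argument to the error divided by its running maximum. This removes the separate boundedness stage, and no stochastic approximation theorem is needed.

**Paper Outline.** Section 2 fixes the model and the algorithm. Section 3 explains the obstacle and the method, and section 4 concludes. The appendix contains the theorem and its entire proof.

## 2 THEORETICAL BACKGROUND

### 2.1 Finite Markov Decision Processes

Let $\mathcal S$, $\mathcal A$ and $\mathcal R\subset\mathbb R$ be the sets of states, actions and rewards, and let $\gamma$ be the discount factor. We write $x$ for a state-action pair and $\|\cdot\|$ for the maximum norm over such pairs.

At time $t$ the agent visits $X_t=(S_t,A_t)$ and chooses step sizes $\alpha_t(x)$. Let $P_t$ be the $\sigma$-field of the whole history up to and including these choices. The agent then observes a next state $S'_t$ and a reward $R_{t+1}$, whose conditional law given $P_t$ is $p(\cdot,\cdot\mid X_t)$. We have $S_{t+1}=S'_t$ unless an episode ends. All action values and deviations at a terminal state are zero.

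For $\gamma<1$, the optimal action-value function $q_*$ obeys the Bellman equation (Sutton and Barto, 2018):

$$q_*(x)=\sum_{s',r}p(s',r\mid x)\Big[r+\gamma\max_a q_*(s',a)\Big].\tag{1}$$

### 2.2 Tabular Variation-resistant Q-learning

The algorithm has a real parameter $\lambda$ and a finite memory capacity $n$. Starting from any table $Q_0$, it computes

$$Y_t=R_{t+1}+\gamma\max_a Q_t(S'_t,a)+\gamma\lambda\,\sigma_t(S'_t,A_*),\tag{2}$$

$$Q_{t+1}(x)=(1-\alpha_t(x))\,Q_t(x)+\alpha_t(x)\,Y_t,\tag{3}$$

where $A_*$ attains the maximum in equation 2, and $\alpha_t(x)=0$ for $x\ne X_t$.

To define $\sigma_t$, let $I_t(x)$ consist of the last $n$ times $k<t$ with $X_k=x$, or all such times if there are fewer. The memory of $x$ holds the values $Q_{k+1}(x)$ for $k\in I_t(x)$. Then $\sigma_t(x)$ is the average distance of these values from their mean, or zero if the memory is empty. The mean lies between the extreme values, so for a nonempty memory

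$$0\le\sigma_t(x)\le\max_{j,k\in I_t(x)}|Q_{j+1}(x)-Q_{k+1}(x)|.\tag{4}$$

## 3 CONVERGENCE BY NORMALIZATION

### 3.1 Growth of the Estimates

When $\lambda=0$, induction bounds $\|Q_t\|$ by the larger of $\|Q_0\|$ and $\max_{r\in\mathcal R}|r|/(1-\gamma)$. For general $\lambda$, no bound holds uniformly over the admissible step sizes.

To see this, take one state, one action and reward zero, with $\gamma=1/2$, $\lambda=12$, $n=2$ and $Q_0=4$. Fix $N\ge3$, and let $\alpha_t=1$ for $t<N$ and $\alpha_t=1/t$ afterwards. Then $Q_1=2$, $Q_2=1$, $Q_3=7/2$, and

$$Q_{t+1}=\tfrac12Q_t+3\,|Q_t-Q_{t-1}|\qquad(2\le t<N).$$

In this range, $Q_t\ge2Q_{t-1}\ge0$ implies $Q_{t+1}\ge2Q_t$. Thus $Q_N\ge2^{N-2}$, although $q_*=0$.

This exposes a circularity. To show that $\sigma_t$ vanishes one wants bounded estimates, and to bound the estimates one wants $\sigma_t$ to be small.

### 3.2 The Normalized Error

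We avoid the circularity by measuring everything in units of $m_t$, the largest error so far (or one, if that is larger). Three properties make this work.

1. In these units the error and the deviation are bounded from the start. Vanishing step sizes therefore give $\|\sigma_t\|/m_t\to0$.
2. Since $m_t$ never decreases, changing the unit from $m_t$ to $m_{t+1}$ preserves an upper bound. The contraction argument therefore applies to the normalized error and sends it to zero.
3. The normalized error equals one whenever $m_t$ increases. Hence $m_t$ increases only finitely often, and the error itself tends to zero.

### 3.3 Discussion

Table 1 compares the proof with the two-stage argument of Tsitsiklis (1994), to which a treatment of $\sigma_t$ would still have to be added.

*Table 1: The work required by the two arguments.*

| Task | Two-stage argument | This paper |
|---|---|---|
| Noise | Auxiliary recursions, rescaled and restarted | One convergent series per pair |
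| Boundedness | Separate proof by contradiction and induction | Immediate from $L=0$ |
| Convergence | Induction over shrinking bounds | The inequality $L\le\gamma L$ |

Several ingredients are not ours. The choice of noise and the use of a running maximum as a scale were credited in section 1. Absorbing summable noise into the iterate and comparing upper limits under a contraction are standard devices. For pathwise treatments of the noise through tail sums, see Kushner and Clark (1978) and the Q-learning proof in Belomestny et al. (2026). The idea that small steps bring the stored values together is due to Pentaliotis and Wiering. What we add is to carry out the whole argument on the normalized error.

The proof gives somewhat more than the original statement. It does not use ergodicity. It allows $\lambda=0$, so it also proves that ordinary Q-learning converges. It uses the dispersion measure only through inequality 4, so it applies equally to the standard deviation and the range. Finally, it needs only finite second moments of the rewards. It therefore covers the Gaussian rewards in the tabular experiments of Pentaliotis and Wiering, which a finite reward set excludes.

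## 4 CONCLUSION

Tabular Variation-resistant Q-learning converges for every value of $\lambda$ and every finite memory. After one application of martingale convergence, the proof is a deterministic estimate of the error relative to its running maximum.

**Future Work.** The argument gives no rate. Section 3.1 shows that the transient error can be very large, so it would be useful to quantify how it depends on $\lambda$, $n$ and the step sizes.

## APPENDIX

**Definition 1.** *The error at time $t$ is $\Delta_t=Q_t-q_*$, and its running maximum is*

$$m_t=\max\{1,\|\Delta_0\|,\dots,\|\Delta_t\|\}.$$

**Lemma 1** (Martingale convergence in $L^2$). *If each $d_t$ is $P_{t+1}$-measurable, $\mathbb E\{d_t\mid P_t\}=0$, and $\sum_t\mathbb E\{d_t^2\}<\infty$, then $\sum_t d_t$ converges with probability one.*

*Proof.* This is the textbook theorem in (Williams, 1991, section 12.1). □

**Theorem 1.** *Let $Q_t$ be generated as in section 2.2, with any initial table, any $\lambda\in\mathbb R$ and any finite capacity $n\ge1$. Suppose that:*

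1. *$\mathcal S$, $\mathcal A$ and $\mathcal R$ are finite.*
2. *$0\le\gamma<1$.*
3. *For each pair $x$, the step size $\alpha_t(x)$ lies in $[0,1]$ and is zero unless $x=X_t$. With probability one, $\sum_t\alpha_t(x)=\infty$ and $\sum_t\alpha_t(x)^2<\infty$.*

*Then $Q_t\to q_*$ with probability one.*

The original statement also assumes ergodicity and infinitely many visits to every pair. The former is not needed, and the latter follows from condition 3.

*Proof.* Put

$$\xi_t=R_{t+1}+\gamma\max_a q_*(S'_t,a)-q_*(X_t),\qquad e_t=Y_t-q_*(X_t)-\xi_t.$$

Since $\alpha_t(x)=0$ for $x\ne X_t$, equation 3 gives, for every $x$,

$$\Delta_{t+1}(x)=(1-\alpha_t(x))\,\Delta_t(x)+\alpha_t(x)\,(\xi_t+e_t).\tag{5}$$

Equation 2 and the inequality $|\max f-\max g|\le\max|f-g|$ give

$$|e_t|\le\gamma\|\Delta_t\|+|\lambda|\,\|\sigma_t\|.\tag{6}$$

**Step 1: the series $\sum_t\alpha_t(x)\xi_t$ converges.** By equation 1, $\mathbb E\{\xi_t\mid P_t\}=0$. By condition 1, $\mathbb E\{\xi_t^2\mid P_t\}\le B$ for some constant $B$. For each positive integer $K$, lemma 1 applies to

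$$d_t=\alpha_t(x)\,\xi_t\,\mathbf 1\Big\{\sum_{k\le t}\alpha_k(x)^2\le K\Big\},$$

because $\alpha_t(x)$ and the indicator are $P_t$-measurable and $\sum_t\mathbb E\{d_t^2\}\le BK$. On almost every path there is a $K$ for which all the indicators equal one. So the series converges with probability one.

Fix a path on which it converges and condition 3 holds, for every $x$. The rest of the proof is deterministic.

**Step 2: $\|\sigma_t\|/m_t\to0$.** The values stored for $x$ at time $t$ lie within $m_t$ of $q_*(x)$, so inequality 4 gives $\|\sigma_t\|\le2m_t$. By equation 5 and inequality 6,

$$|Q_{k+1}(x)-Q_k(x)|\le m_k\,\delta_k(x),\qquad\text{where }\delta_k(x)=\alpha_k(x)\,\big(|\xi_k|+2+2|\lambda|\big).$$

Here $\delta_k(x)\to0$, because $\alpha_k(x)\xi_k$ and $\alpha_k(x)^2$ are terms of convergent series. The estimate at $x$ changes only on visits to $x$, so consecutive stored values differ by one such increment. Using inequality 4 again,

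$$\sigma_t(x)\le m_t\sum_{k\in I_t(x)}\delta_k(x).$$

The sum has at most $n$ terms. Their indices tend to infinity with $t$, since $x$ is visited infinitely often. Hence the sum tends to zero.

**Step 3: $\|\Delta_t\|/m_t\to0$.** Let $L=\limsup_t\|\Delta_t\|/m_t$, which lies in $[0,1]$. Fix a pair $x$ and a number $b>\gamma L$. By step 1, the tail $Z_t=\sum_{k\ge t}\alpha_k(x)\xi_k$ tends to zero. Adding $Z_{t+1}=Z_t-\alpha_t(x)\xi_t$ to equation 5 cancels the noise:

$$\Delta_{t+1}(x)+Z_{t+1}=(1-\alpha_t(x))\,(\Delta_t(x)+Z_t)+\alpha_t(x)\,(e_t+Z_t).$$

By inequality 6 and step 2, there is a $T$ such that $|e_t+Z_t|\le b\,m_t$ for all $t\ge T$. Put $u_t=|\Delta_t(x)+Z_t|/m_t$. Since $m_{t+1}\ge m_t$, for $t\ge T$ we have

$$u_{t+1}\le(1-\alpha_t(x))\,u_t+\alpha_t(x)\,b,\qquad\text{and so}\qquad u_t-b\le(u_T-b)\prod_{k=T}^{t-1}(1-\alpha_k(x)).$$

The product tends to zero because $\sum_k\alpha_k(x)=\infty$. Therefore

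$$\limsup_t|\Delta_t(x)|/m_t=\limsup_t u_t\le b.$$

There are finitely many pairs, so $L\le b$. Letting $b$ decrease to $\gamma L$ gives $L\le\gamma L$, and hence $L=0$.

**Step 4: $\Delta_t\to0$.** By step 3, $\|\Delta_t\|<m_t$ for all large $t$. Since $m_t=\max\{m_{t-1},\|\Delta_t\|\}$, this forces $m_t=m_{t-1}$. So $m_t$ is eventually constant, and step 3 gives $\|Q_t-q_*\|\to0$. □
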